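\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\phat}{\hat{p}}
\newcommand{\spinf}{p_{\infty}^\star}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
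\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Collapse of Recursively Trained Diffusion Models:\\
A Short Proof by Backward Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model retrained on a mixture of real data and its own samples moves
away from the data, even with exact scores, because sampling is stopped early.
Khelifa, Turner and Venkataramanan identified the limit of this recursion and
proved geometric convergence to it, using Banach's theorem on Wasserstein space.
We give a shorter, elementary proof of their theorem. One round of retraining
acts on a sample as a random affine map, which is constant whenever real data
are drawn. Composed backward in time, as in coupling from the past, these maps
stop changing after finitely many steps. Their final value has the limiting law,
and their slope gives the rate. The proof needs no fixed-point theorem, no
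auxiliary lemma, and nothing about the Wasserstein distance beyond its
definition. The same construction shows that the constant in the bound is
optimal at every generation, and it reduces the convergence theorem for annealed
truncation schedules to dominated convergence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of one generative model often ends up in the training set of the
next. Repeating this loop can degrade the learned distribution, an effect known
as \emph{model collapse} \cite{alemohammad,shumailov}, although retaining real
data can limit the damage \cite{bertrand,gerstgrasser}. For diffusion models,
the error accumulated over finitely many rounds was bounded in \cite{fu,ktv-error},
and the latter paper asked whether the recursion has a limit. Khelifa, Turner
and Venkataramanan \cite{ktv} showed that it does when early stopping is the
only error, and they found both the limit and a geometric rate.

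\paragraph{Setting}
We use the model of \cite{ktv}. Fix a data distribution $\pdata$ on $\R^d$ and a
fresh-data proportion $\alpha\in(0,1)$, and put $\phat^0=\pdata$. The model
$\phat^{i+1}$ is the output law of a diffusion sampler trained on
\begin{equation}
\label{eq:mixture}
q_i=\alpha\,\pdata+(1-\alpha)\,\phat^i
\end{equation}
and stopped at a time $t_0>0$. The analysis in \cite{ktv} takes place on a
metric space of distributions. It obtains the limit abstractly and then checks
that a proposed series equals it. We ask:
\begin{center}
\emph{Can the limit, its uniqueness and the rate all be read off\\
from the history of a single sample?}
\end{center}

\paragraph{Earlier work}
The method we use is classical. Constructing a stationary law by composing
random maps backward is Letac's principle \cite{letac}, surveyed by Diaconis and
Freedman \cite{diaconis}; for affine maps, see Vervaat \cite{vervaat}. Waiting
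until the composition becomes constant is the coupling from the past of Propp
and Wilson \cite{propp}. Our construction is an instance of its version for
Doeblin chains, due to Murdoch and Green \cite{murdoch}; see also
\cite{athreya}. Bounding a Wasserstein distance by a mean-square slope is
familiar from the contraction method \cite{rosler}.

The recursion is also a Markov chain with restart. For such chains, the
geometric mixture formula for the stationary law appears in \cite{breyer} and
\cite[Corollary~1]{hobert}, and a short proof of convergence in total variation
is given in \cite[Section~2.1]{avrachenkov}. Those statements do not contain the
Wasserstein bound. The only proof of the full theorem known to us is that of
\cite{ktv}. Our proofs invoke none of the results just listed.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{A short proof of the collapse theorem.}
We derive every assertion of \cite[Theorem~3.1]{ktv}, with the same constant,
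from one composition of random affine maps (Theorem~\ref{thm:main}).
\item \textbf{Optimality of the constant.}
The bound is sharp at every generation, already among Gaussian data
distributions (Proposition~\ref{prop:sharp}).
\item \textbf{Annealed truncation.}
The same maps give a proof of \cite[Theorem~4.1]{ktv} in a few lines
(Theorem~\ref{thm:annealed}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:background} recalls the error-free recursion.
Section~\ref{sec:limit} treats a fixed truncation time and
Section~\ref{sec:annealed} a varying one. The proofs are in
Appendix~\ref{app:proofs}. That of the main theorem, in
Appendix~\ref{app:main}, relies only on the definitions \eqref{eq:W2},
\eqref{eq:OU} and \eqref{eq:T}.

\paragraph{Notation}
Vectors are set in bold, and $k\wedge N=\min(k,N)$. We write $\cP_2(\R^d)$ for
the Borel probability measures with finite second moment, and
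\begin{equation}
\label{eq:W2}
\cW_2^2(\mu,\nu)=\inf\bigl\{\E\|\bY-\bY'\|^2:\ \bY\sim\mu,\ \bY'\sim\nu\bigr\}.
\end{equation}
A pair $(\bY,\bY')$ as in \eqref{eq:W2} is a coupling of $\mu$ and $\nu$.

\section{Background}
\label{sec:background}

\paragraph{Forward diffusion}
Running the Ornstein--Uhlenbeck diffusion for time $t$ turns a law $\mu$ into
\begin{equation}
\label{eq:OU}
\cU_t\mu=\Law\bigl(e^{-t/2}\bX+\sqrt{1-e^{-t}}\,\bZ\bigr),
\qquad \bX\sim\mu,\ \ \bZ\sim\cN(0,\Id)\ \text{ independent}.
\end{equation}

\paragraph{Reverse-time generation and truncation}
With exact scores, initialization and integration, the reverse diffusion has
the same marginals as the forward one \cite{anderson,haussmann}. A sampler
trained on $q_i$ and stopped at $t_0$ therefore returns $\cU_{t_0}q_i$. This is
the \emph{error-free regime} of \cite{ktv}:
\begin{equation}
\label{eq:T}
\phat^N=\cT^N\pdata,
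\qquad
\cT\mu:=\cU_{t_0}\bigl(\alpha\,\pdata+(1-\alpha)\mu\bigr).
\end{equation}

\paragraph{Regularity conditions}
Assumptions (A1)--(A3) of \cite{ktv} ask that $\pdata$ have a smooth positive
density, a finite second moment and a square-integrable score. To study
\eqref{eq:T} we need only the second of these, so we assume throughout that
$M_2:=\int\|\bx\|^2\,\pdata(\mathrm{d}\bx)<\infty$.

\section{Limiting Collapse Distribution by Backward Iteration}
\label{sec:limit}

\paragraph{One-step dynamics of a sample}
Equation \eqref{eq:T} is a recipe for turning a sample of one generation into a
sample of the next. With probability $\alpha$, discard it and draw a real data
point in its place. In either case, multiply by $e^{-t_0/2}$ and add Gaussian
noise. Once the random choices are made, this is an affine function of the old
sample, with slope $0$ or $e^{-t_0/2}$. Tracing a sample back through the
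generations, we reach a real data point after a geometric number of steps, and
nothing earlier has any influence.

\paragraph{Collapse distribution}
This observation is enough to prove the main theorem of \cite{ktv} (proof in
Appendix~\ref{app:main}).

\begin{theorem}[Collapse distribution; {\cite[Theorem~3.1]{ktv}}]
\label{thm:main}
Let $\alpha\in(0,1)$, $t_0>0$ and $\pdata\in\cP_2(\R^d)$. The measure
\begin{equation}
\label{eq:series}
\spinf=\alpha\sum_{k=0}^\infty(1-\alpha)^k\,\cU_{(k+1)t_0}\pdata
\end{equation}
belongs to $\cP_2(\R^d)$ and is the unique fixed point of $\cT$ among all
probability measures on $\R^d$. With $\kappa=\sqrt{1-\alpha}\,e^{-t_0/2}$, every
$\mu\in\cP_2(\R^d)$ and every $N\ge1$ satisfy
\begin{equation}
\label{eq:rate}
\cW_2(\cT^N\mu,\spinf)\le\kappa^N\,\cW_2(\mu,\spinf).
\end{equation}
In particular, $\cW_2(\phat^N,\spinf)\le\kappa^N\,\cW_2(\pdata,\spinf)$.
\end{theorem}

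Each quantity in the theorem describes the ancestry of a sample. The weight
$\alpha(1-\alpha)^k$ is the probability that its real ancestor lies $k+1$ rounds
back. In $\kappa^{2N}=(1-\alpha)^N e^{-Nt_0}$, the first factor is the
probability that the initial sample survives $N$ rounds, and the second is the
squared slope when it does. As a mixture of Gaussian convolutions, $\spinf$ has
a density, in agreement with the convention of \cite{ktv} that all laws have
one.

\paragraph{Comparison with the original proof}
The argument of \cite[Appendix~D.1]{ktv} has three parts. First, two transport
estimates, each built on an optimal coupling, show that $\cT$ is a contraction
(Propositions~B.5 and~C.1 there). Second, Banach's theorem and the completeness
of $(\cP_2(\R^d),\cW_2)$ give a unique fixed point. Third, the series
\eqref{eq:series} is checked against the fixed-point equation, using linearity,
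the semigroup law and a moment bound for $\cU_t$ (Proposition~B.1 there). A
Neumann series on signed measures is offered as an alternative to this check.

Here one construction replaces all three parts. The backward iterates are
eventually constant, so their limit exists without any appeal to completeness.
The series need not be known in advance, since it comes out as the law of that
limit. Uniqueness requires neither a metric nor moments. For the rate, two
samples share their fresh data and their noise, as they do in the two couplings
of \cite{ktv}, but the $N$-step estimate is now a subtraction of two values of
one affine map. No optimal coupling is needed.

\begin{remark}
The last step of the proof applies to any two initial laws in $\cP_2(\R^d)$.
With $N=1$ it gives $\cW_2(\cT\mu,\cT\nu)\le\kappa\,\cW_2(\mu,\nu)$, the estimate
behind the robustness result \cite[Theorem~5.2]{ktv}.
\end{remark}

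\subsection{Optimality of the constant}

The next result shows that a more elaborate argument could not improve the
constant in Theorem~\ref{thm:main} (proof in Appendix~\ref{app:sharp}).

\begin{proposition}[Sharpness at every generation]
\label{prop:sharp}
Let $\pdata=\cN(m\be_1,\Id)$, where $m>0$ and $\be_1$ is the first coordinate
vector. For every $N\ge1$,
\[
\kappa^N-\frac{2}{m(1-e^{-t_0/2})}
\;\le\;
\frac{\cW_2(\phat^N,\spinf)}{\cW_2(\pdata,\spinf)}
\;\le\;\kappa^N .
\]
\end{proposition}

These data distributions satisfy (A1)--(A3). Letting $m\to\infty$ shows that,
for all $d$, $\alpha$, $t_0$ and $N$, the factor $\kappa^N$ is the smallest one
valid under those assumptions.

\section{Annealed Truncation Schedules}
\label{sec:annealed}

To counter collapse, \cite{ktv} lets the truncation time depend on the
generation. The number of steps back to a real ancestor is unaffected by this
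change, so the construction carries over.

\paragraph{Generation-dependent truncation}
Given positive times $(t_0^{(i)})_{i\ge0}$, let $\phat^0=\pdata$ and
$\phat^{i+1}=\cU_{t_0^{(i)}}q_i$, with $q_i$ as in \eqref{eq:mixture}. Take
independent $\bX\sim\pdata$, $\bZ\sim\cN(0,\Id)$ and $K$, where
$\Prob(K=k)=\alpha(1-\alpha)^{k-1}$ for $k\ge1$. Set
\[
\bV(s)=e^{-s/2}\bX+\sqrt{1-e^{-s}}\,\bZ,
\qquad
S_N=\sum_{j=1}^{K\wedge N}t_0^{(N-j)} .
\]
Every generation is then a data point diffused for a random time (proof in
Appendix~\ref{app:annealed}).

\begin{theorem}[Annealed truncation; {\cite[Theorem~4.1]{ktv}}]
\label{thm:annealed}
For every $N\ge1$, we have $\phat^N=\Law(\bV(S_N))$. If
$t_0^{(i)}\to t_\infty\in[0,\infty)$, then $\phat^N$ converges in $\cW_2$ to
\[
\Law\bigl(\bV(Kt_\infty)\bigr)
=\alpha\sum_{k=0}^\infty(1-\alpha)^k\,\cU_{(k+1)t_\infty}\pdata ,
\]
which equals $\pdata$ when $t_\infty=0$.
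\end{theorem}

Conditioning on $K$ turns the first assertion into the finite mixture displayed
in \cite{ktv}. A sample is affected only by the last $K$ truncation times, which
explains why the limit depends on the schedule only through $t_\infty$.

\section{Discussion and Future Work}
\label{sec:discussion}

In the error-free regime, drawing a real data point erases the history of a
sample. This fact accounts for the existence, uniqueness and mixture form of the
collapse distribution. The diffusion determines the mixture components and the
factor $e^{-t_0/2}$ in the rate.

\paragraph{Future directions and limitations}
The construction requires the sampler to act on its training distribution as a
fixed Markov kernel. A learned sampler need not do so, and for that case we add
nothing to the perturbation analysis of \cite{ktv}. Also,
Proposition~\ref{prop:sharp} concerns the worst case over data distributions. It
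does not determine the asymptotic rate for a fixed $\pdata$, and it would be
interesting to know how that rate depends on the tails of the data.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Put $a=e^{-t_0/2}$. For $j\ge0$, take $B_j\sim\mathrm{Bernoulli}(1-\alpha)$,
$\bX_j\sim\pdata$ and $\bZ_j\sim\cN(0,\Id)$, all independent, and define
\begin{equation}
\label{eq:maps}
F_j(\bx)=a\bigl(B_j\bx+(1-B_j)\bX_j\bigr)+\sqrt{1-a^2}\,\bZ_j,
\qquad
G_N=F_1\circ\cdots\circ F_N .
\end{equation}
By \eqref{eq:OU} and \eqref{eq:T}, each $F_j$ sends an independent input of law
$\mu$ to an output of law $\cT\mu$. Hence $G_N$ sends it to one of law
$\cT^N\mu$.

Let $K=\min\{j\ge1:B_j=0\}$, so that $\Prob(K>N)=(1-\alpha)^N\to0$. The maps
$F_1,\dots,F_{K-1}$ have slope $a$, and $F_K$ is constant. Therefore, for all
$\bx,\by\in\R^d$,
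\begin{align}
G_N(\bx)&=\bY^\star:=a^K\bX_K+\sqrt{1-a^2}\sum_{j=1}^K a^{j-1}\bZ_j
&&\text{if }N\ge K,\label{eq:constant}\\
G_N(\bx)-G_N(\by)&=a^N(\bx-\by)
&&\text{if }N<K.\label{eq:slope}
\end{align}

\noindent\textit{(i) Explicit form.}
The index $K$ depends only on the $B_j$. Given $K=k$, the noise in
\eqref{eq:constant} is $\cN(0,(1-a^{2k})\Id)$ and independent of $\bX_k$, so
$\bY^\star$ has conditional law $\cU_{kt_0}\pdata$, with second moment at most
$M_2+d$. Averaging over $k$ gives $\bY^\star\sim\spinf$ and
$\spinf\in\cP_2(\R^d)$.

\medskip
\noindent\textit{(ii) Fixed point.}
The eventual value of $F_1\circ\cdots\circ F_N$ is $\bY^\star$, and that of
$F_0\circ F_1\circ\cdots\circ F_N$ is $F_0(\bY^\star)$. The maps are i.i.d., so
the two values have the same law: $\spinf=\cT\spinf$.

\medskip
\noindent\textit{(iii) Uniqueness.}
If $\cT\mu=\mu$, take $\bY\sim\mu$ independent of the maps. Then
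$G_N(\bY)\sim\mu$, and \eqref{eq:constant} gives
$|\mu(A)-\spinf(A)|\le\Prob(K>N)\to0$ for every Borel set $A$.

\medskip
\noindent\textit{(iv) Rate.}
Let $(\bY,\bY')$ be any coupling of $\mu\in\cP_2(\R^d)$ and $\spinf$,
independent of the maps. By (ii), $(G_N(\bY),G_N(\bY'))$ couples $\cT^N\mu$ and
$\spinf$. By \eqref{eq:constant} and \eqref{eq:slope},
\[
\cW_2^2(\cT^N\mu,\spinf)
\le\E\|G_N(\bY)-G_N(\bY')\|^2
=(1-\alpha)^N a^{2N}\,\E\|\bY-\bY'\|^2 .
\]
Since $(1-\alpha)a^2=\kappa^2$, the infimum over couplings gives \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}, and write
$\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$. We have $G_N(\bX_0)\sim\phat^N$. Summing the
Gaussian terms as in step (i) shows that the law of $G_N(\bX_0)$ given $K$ is
$\cU_{(K\wedge N)t_0}\pdata$. Here $\cU_{kt_0}\pdata=\cN(ma^k\be_1,\Id)$, so with
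$\bZ\sim\cN(0,\Id)$ independent of $K$,
\[
m\be_1+\bZ\sim\pdata,\qquad
ma^{K\wedge N}\be_1+\bZ\sim\phat^N,\qquad
ma^K\be_1+\bZ\sim\spinf .
\]
Put $c=\|1-a^K\|_{L^2}\ge1-a$. The first and third of these vectors give
$\cW_2(\pdata,\spinf)\le mc$. This distance is positive because the two means
differ.

Consider the $1$-Lipschitz function $\varphi(\bx)=(ma^N-x_1)_+$. It vanishes at
$ma^{K\wedge N}\be_1$. Given $K>N$, the variable $K-N$ has the law of $K$, so
\[
\E\bigl[\varphi(ma^K\be_1)^2\bigr]
=m^2(1-\alpha)^N a^{2N}\,\E\bigl[(1-a^K)^2\bigr]=(mc\kappa^N)^2 .
\]
Adding $\bZ$ to the argument changes $\varphi$ by at most
$|\langle\bZ,\be_1\rangle|$, which has $L^2$ norm $1$. Thus every coupling
$(\bY,\bY')$ of $\phat^N$ and $\spinf$ satisfies
\[
\|\bY-\bY'\|_{L^2}
\ge\|\varphi(\bY')\|_{L^2}-\|\varphi(\bY)\|_{L^2}
\ge(mc\kappa^N-1)-1 .
\]
The ratio in the statement is therefore at least
$\kappa^N-2/(mc)\ge\kappa^N-2/(m(1-a))$. The upper bound is
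Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:annealed}}
\label{app:annealed}

\begin{proof}
\textit{(i) Representation.}
Fix $N$. For $1\le j\le N$, define $F_j$ as in \eqref{eq:maps} with
$t_0^{(N-j)}$ in place of $t_0$, so that $G_N(\bX_0)\sim\phat^N$. Let
$K=\min\{j\ge1:B_j=0\}$, and let $J=K$ if $K\le N$ and $J=0$ otherwise. With
$s_0=0$ and $s_k=\sum_{j=1}^k t_0^{(N-j)}$, expanding the composition gives
\[
G_N(\bX_0)=e^{-s_{K\wedge N}/2}\,\bX_J
+\sum_{j=1}^{K\wedge N}\sqrt{e^{-s_{j-1}}-e^{-s_j}}\;\bZ_j .
\]
Given $K$, the vector $\bX_J$ has law $\pdata$ and is independent of the
Gaussian sum, whose covariance telescopes to $(1-e^{-s_{K\wedge N}})\Id$. As
$s_{K\wedge N}=S_N$, we obtain $\phat^N=\Law(\bV(S_N))$.

\medskip
\noindent\textit{(ii) Convergence.}
Suppose $t_0^{(i)}\to t_\infty$. Since $K$ is almost surely finite,
$S_N\to Kt_\infty$ and hence $\bV(S_N)\to\bV(Kt_\infty)$ almost surely. For every
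$s\ge0$ we have $\|\bV(s)\|\le\|\bX\|+\|\bZ\|$, which is square-integrable. By
dominated convergence,
\[
\cW_2^2\bigl(\phat^N,\Law(\bV(Kt_\infty))\bigr)
\le\E\|\bV(S_N)-\bV(Kt_\infty)\|^2\longrightarrow0 .
\]
Conditioning on $K$ gives the series for the limit.
\end{proof}

\end{document}
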